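# Fast Improvement in Imitation Learning without Online Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for online imitation learning (IL) usually come from a reduction to no-regret learning. They therefore need convex losses or a policy class that can be learned against an adversary. We show that finite VC dimension is enough. Let $d$ be the VC dimension of the policy class, $\xi$ its bias, and $H$ the horizon. For any unknown environment and any expert, $N\ge\tilde\Omega(dH)$ expert labels yield a policy whose on-policy loss exceeds $\xi$ by

$$\tilde O\big(d/N+\xi\sqrt{dH/N}\big).$$

Both terms, and the threshold $dH$, are optimal up to logarithmic factors. When the class contains the expert, loss $\varepsilon$ thus costs $\tilde\Theta(d/\varepsilon+dH)$ labels, in place of the previous $\tilde O(dH/\varepsilon)$. In that case we also bound the number of rounds of interaction. For fixed $K$, running $K$ rounds with one supervised fit each gives loss $\tilde O(d/N+(dH/N)^{K-1})$, and no algorithm can save more than one round.

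## 1 INTRODUCTION

Imitation learning trains a policy to copy an expert. The policy is tested on the states that its own actions produce, so one early mistake can cause many later ones. Online IL (Ross et al., 2011) addresses this by asking the expert to label the states that the learner visits and passing the labels to a no-regret algorithm.

Yan et al. (2021) asked why this works faster in practice than the classical analysis predicts. For convex, smooth, and non-negative losses they proved the rate $\tilde O(1/N+\sqrt{\xi/N})$, where $\xi$ is the bias of the policy class. Three gaps remained:

- The result does not cover ReLU networks.
- A polynomial rate in the number of rounds is slow next to experiments that finish in three rounds (Pan et al., 2018).
- The analysis allows adversarial losses, although in IL all losses come from one fixed expert and one fixed environment.

Later work removed convexity but kept the reliance on online learning. Li and Zhang (2025) obtain the rate $\log|\Pi|/N$ for a finite class $\Pi$ that contains the expert. For classification losses, however, no-regret learning is impossible for every class of infinite Littlestone dimension (Ben-David et al., 2009). This excludes neural networks, linear classifiers, and even thresholds on a line. For general VC classes and unrestricted dynamics, the best earlier bound that we know is $\tilde O(dH/\varepsilon)$ labels for loss $\varepsilon$. Behavior cloning already attains it without interaction.

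We determine the minimax rate for these classes, up to logarithmic factors. If the class contains the expert, distribution shift has only an *additive* cost of $\tilde\Theta(dH)$ labels, which is the length of about $d$ demonstrations. After that, the loss on the learner's own states falls at the supervised rate $d/N$. With bias, the excess loss gains one more term, $\xi\sqrt{dH/N}$.

Very few rounds are needed when the class contains the expert. The part of the loss caused by distribution shift can be multiplied by about $dH/N$ in every round, and this is optimal.

Complete proofs are in the Appendix.

## 2 BACKGROUND: ONLINE IL

### 2.1 Policy Optimization

We consider a Markov decision process (MDP) with horizon $H$, an arbitrary state space, and a finite action set $\mathcal A$, under the usual measurability conventions. At step $t$ the expert $\pi_e$ draws an action $a_t^*\sim\pi_e(s_t)$. The learner plays $a_t$, and the transition depends on $a_t$. Policies may be randomized and may depend on the history. The *on-policy loss* is

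$$L(\pi)=\frac1H\,\mathbb E_\pi\sum_{t=1}^H\mathbf 1[a_t\ne a_t^*].$$

Let $J$ denote expected total cost. If changing one action changes the expert's cost-to-go by at most $\mu$, then $J(\pi)-J(\pi_e)\le\mu HL(\pi)$ (Ross et al., 2011). We therefore study $L$.

### 2.2 Online IL Algorithms

A *supervised policy* may ask for $a_t^*$ before it chooses $a_t$. Each answer costs one *label*, whether or not it is played. A full demonstration costs $H$ labels.

In a *round*, the learner fixes a supervised policy and runs it in independent episodes. It may end the round at any moment. After its last round it outputs a policy $\hat\pi$ that never asks for labels. The learner does not know the dynamics and cannot reset to a chosen state.

As in Li and Zhang (2025), $N$ is the total budget of labels. Episodes without labels are not charged to it.

### 2.3 Guarantees of Online IL

Let $\Pi$ be a class of maps from states to actions.

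**Definition 1 (Policy class bias).** The bias of $\Pi$ under a policy $\pi$ is

$$\xi(\pi)=\inf_{h\in\Pi}\frac1H\,\mathbb E_\pi\sum_{t=1}^H\mathbf 1[h(s_t)\ne a_t^*].$$

Suppose an online learner produces memoryless policies, and let $\bar\pi$ run one of them chosen uniformly. Then $L(\bar\pi)-\xi(\bar\pi)$ is its average regret on the expected losses. This is the form of guarantee given by Ross et al. (2011) and Yan et al. (2021). We bound the same quantity for classes that have no no-regret algorithm.

## 3 NEW BIAS-DEPENDENT RATES

### 3.1 Setup and Assumptions

**Definition 2 (Dimension).** The class $\Pi$ has dimension at most $d\ge1$ if, for every $m\ge2$, it labels any $m$ states in at most $m^d$ ways.

By Sauer's lemma, a binary class of VC dimension $v\ge1$ has dimension at most $2v$. A class of Natarajan dimension $v$ has dimension $O(v\log|\mathcal A|)$. A finite class has dimension $O(\log|\Pi|)$.

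Throughout, $\delta\in(0,1/2]$ and $\Lambda=\ln(N/\delta)$. The letters $C$ and $c$ denote positive absolute constants.

### 3.2 Rate in the Number of Labels

**Theorem 1.** *Let $\Pi$ have dimension at most $d$, and let $N\ge CdH\Lambda^3$. There is a learner that uses at most $N$ labels and $\mathrm{poly}(N)$ episodes, with the following guarantee. For every MDP and every expert, with probability at least $1-\delta$,*

$$L(\hat\pi)-\xi(\hat\pi)\le C\left(\frac{d\Lambda^3}{N}+\xi(\hat\pi)\sqrt{\frac{dH\Lambda^3}{N}}\right).$$

The learner does not need to know the bias. The horizon does not appear in the first term. The second term is at most $\tilde O(\sqrt{d\xi/N})$ whenever $\xi\le1/H$, that is, whenever the best policy in the class averages at most one disagreement per episode. So in this regime the form of the rate of Yan et al. (2021) holds for every VC class.

### 3.3 Rate in the Number of Rounds

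The learner of Theorem 1 uses many rounds and enumerates a cover of $\Pi$. When the expert is in the class, a few supervised fits suffice. A *fit* returns any member of $\Pi$ that agrees with all labels collected so far.

**Theorem 2.** *Let $\Pi$ have dimension at most $d$ and contain $\pi_e$. Let $K\ge3$ and $r=CK^2dH\Lambda/N$. There is a learner that uses at most $K$ rounds, one fit per round, at most $N$ labels, and $\mathrm{poly}(N)$ episodes, such that in every MDP, with probability at least $1-\delta$,*

$$L(\hat\pi)\le\frac rH+r^{K-1}.$$

Thus $O(\log H)$ rounds reach loss $\tilde O(d/N)$ as soon as $N\ge\tilde\Omega(dH)$. The output consists of the fitted policies and a rule for passing control between them. During an episode it only remembers which one is in control.

### 3.4 Lower Bounds

**Theorem 3.** *Let $d,N\ge1$ and $H\ge16$ be integers, and assume $N\ge dH$ in (b)–(e). For each statement there are a known MDP and a class $\Pi$ of linear threshold policies on $3d$ features such that, for every learner with at most $N$ labels, some expert satisfies the statement.*

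*(a) If $N\le cdH$, then $\pi_e\in\Pi$ and $\mathbb EL(\hat\pi)\ge c$.*

*(b) $\pi_e\in\Pi$ and $\mathbb EL(\hat\pi)\ge cd/N$.*

*(c) For a given $\xi\in[0,1]$, the bias is at most $\xi$ under every policy, and $\mathbb E[L(\hat\pi)-\xi(\hat\pi)]\ge c\,\xi\sqrt{dH/N}$.*

*(d) If the learner has at most $K$ rounds, where $1\le K\le H/16$, then $\pi_e\in\Pi$ and $\mathbb EL(\hat\pi)\ge\big(cdH/(K^2N)\big)^K$.*

*(e) If $\hat\pi$ follows a single, possibly random, member of $\Pi$ in each episode, then $\pi_e\in\Pi$ and $\mathbb EL(\hat\pi)\ge cdH/N$.*

Parts (a)–(c) match the threshold and both terms of Theorem 1. For fixed $K$, parts (b) and (d) show that Theorem 2 with $K+1$ rounds is as good as any $K$-round learner, up to logarithmic factors. Part (e) shows that the output must be allowed to leave the class, since otherwise no learner beats behavior cloning in the worst case.

**Table 1.** Cost of on-policy loss $\varepsilon$ when the class contains the expert. Logarithmic factors in the label counts are omitted.

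| Method | Requirement | Labels | Rounds |
|---|---|---|---|
| Behavior cloning (Foster et al., 2024; Joshi et al., 2025) | dimension $d$ | $dH/\varepsilon$ | 1 |
| Forward training (Ross and Bagnell, 2010) | dimension $d$ | $dH/\varepsilon$ | $H$ |
| DAgger with exponential weights (Li and Zhang, 2025) | finite class | $\log\lvert\Pi\rvert/\varepsilon$ | one per label |
| Theorem 2 | dimension $d$ | $d/\varepsilon+dH$ | $O(\log H)$ |

**Related Work in Imitation Learning.** Foster et al. (2024) show that interaction does not beat behavior cloning in the worst case when cost is counted in labeled trajectories. Our learners spread few labels over many trajectories, so there is no conflict. Advantages of interaction are known for tabular problems (Rajaraman et al., 2021), noisy experts (Sriraman et al., 2026), and value-based learners (Viano et al., 2026). Sekhari et al. (2023) select labels actively, using an online regression oracle. Li and Zhang (2024) handle biased classes when a distribution that covers the learner's states is supplied. Li and Zhang (2022) showed that online learners confined to the class can fail, which anticipates Theorem 3(e).

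**Related Work in Learning.** Our proofs use several known ideas.

- Whole trajectories can be treated as single examples at a cost of only $\log H$ in dimension (Joshi et al., 2025).
- Exponential weights on a cover of the class is a standard tool in smoothed online learning (Haghtalab et al., 2021).
- Our query probabilities resemble those of Castro et al. (2023). For $H=1$, Theorem 1 gives the agnostic active learning rate of Hanneke (2025), up to logarithmic factors.
- The guide described below is a maximal lottery (Fishburn, 1984).
- Theorem 2 combines stopping at a disagreement (Goldwasser et al., 2020), expert takeovers (Kelly et al., 2019), and filtering for hard examples (Schapire, 1990).
- Theorem 3 uses noisy binary search (Feige et al., 1994) and standard active learning constructions (Dasgupta, 2004; Kääriäinen, 2006).

### 3.5 Proof Sketch for Theorem 1

Online learning fails for VC classes because the states keep changing as the learner changes. We prevent this by cutting the episode into segments, which are learned one after another.

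Each segment has a fixed *guide* $f\in\Pi$ and ends as soon as the learner's action differs from the guide's. Whatever the learner does, the states of the segment are a prefix of the guide's trajectory. Unlabeled runs of the guide therefore give a finite cover of $\Pi$, on which online learning works.

Every segment adds some estimation error, so there must be few of them. From $\tilde O(d)$ partial demonstrations we choose a random guide that, with constant probability, agrees with the expert for at least as long as any given $h\in\Pi$. Early endings can then be charged to mistakes of the learner or of $h$.

The learner's mistakes are in turn bounded by those of $h$ plus a small multiple of the number of segments. Together the two bounds show that an episode has only $O(1+\xi H)$ segments on average.

## 4 CASE STUDIES

### 4.1 ReLU Networks

A ReLU network with $W$ weights, $U$ layers, and one output has VC dimension and pseudo-dimension $O(WU\log W)$ (Bartlett et al., 2019). With binary actions, Theorems 1 and 2 apply directly.

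Now let the actions lie in $[0,1]$, clip the network outputs to this interval, and let the expert be one of the networks. Round all outputs and all expert answers, including those that are played, down to multiples of $1/N$.

A labeling of $m$ states is then determined by $mN$ threshold comparisons. So the rounded class has dimension $O(WU\log W\log N)$, and it contains the rounded expert. The absolute or squared action error is at most the rounded disagreement plus $1/N$. Theorem 2 gives on-policy error $\tilde O(WU/N)$ in $O(\log H)$ rounds once $N\ge\tilde\Omega(WUH)$. No smoothness or stability of the dynamics is needed.

### 4.2 Learning in Three Rounds

For $K=3$, Theorem 2 gives loss $\tilde O(d/N+(dH/N)^2)$. Three rounds are therefore as good as any number of rounds, up to logarithmic factors, once $N\ge dH^2$. By Theorem 3(d), one round loses a factor of order $H$ however large $N$ is. This shows that a few rounds can capture the whole benefit of interaction. It concerns our algorithm and is not an analysis of unmodified DAgger.

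## 5 CONCLUSION

Fast improvement in online IL needs neither convexity nor online learnability. For VC classes the minimax excess loss is $\tilde\Theta(d/N+\xi\sqrt{dH/N})$ once $N\ge\tilde\Omega(dH)$. When the class contains the expert, logarithmically many supervised fits attain it.

Several questions remain. The learner for biased classes is not computationally efficient. The bounds on rounds differ by one. We have not optimized the number of unlabeled episodes, and our result for continuous actions assumes zero bias.

# Appendices

## A PROOF OF TOOL LEMMAS

Let $D=\lceil C_0d\Lambda\rceil$ for a sufficiently large absolute constant $C_0$. In Appendices A–C we have $H,D\le N$. "With high probability" means with probability at least $1-\delta/(10N)$.

We generate the initial state, the transitions, and the expert's actions from independent random seeds indexed by time. Two policies run *on the same seeds* see the same states and expert actions up to and including the first step at which their actions differ.

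**Lemma 1.** *Call a random object that contains at most $H$ states a record. Let $A_{f,h}$, for $f,h\in\Pi$, be events such that a record's membership in $A_{f,h}$ depends on $f$ and $h$ only through their values on its states. Draw $n\le N^2$ i.i.d. records. Each of the following holds with high probability.*

*(i) Every $A_{f,h}$ that contains none of the records has probability at most $D/n$.*

*(ii) If $n=D$, the frequency of every $A_{f,h}$ is within $1/4$ of its probability.*

*Proof.* On $2n$ records the events induce at most $G=(2N^3)^{2d}$ patterns. The classical double-sampling bounds at accuracy $\epsilon$ are $2G\,2^{-\epsilon n/2}$ for (i), valid when $\epsilon n\ge8$, and $4Ge^{-\epsilon^2n/8}$ for (ii) (Anthony and Bartlett, 1999, Chapter 4). Here they equal $2G\,2^{-D/2}$ and $4Ge^{-D/128}$. Both are small enough when $C_0$ is large. ∎

**Lemma 2.** *Let $Y_i>0$ be adapted, and let $\mathbb E_i$ denote expectation given the past before step $i$. If $\mathbb E_iY_i\le1+c_i$ for predictable $c_i$, then with probability at least $1-e^{-x}$,*

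$$\sum_{i\le T}\ln Y_i\le\sum_{i\le T}c_i+x\qquad\text{for all }T.$$

*Proof.* The product $\prod_{i\le T}Y_ie^{-c_i}$ is a non-negative supermartingale that starts at 1. Apply Ville's maximal inequality. ∎

## B PROOF OF THEOREM 1

Set

$$\lambda=32\ln(2eHN),\qquad\alpha=\frac{6\lambda DH\ln(eH)}N.$$

Then $\alpha=O(dH\Lambda^3/N)$, and the assumption on $N$ gives $DH/N\le\alpha\le1/576$.

### B.1 Learning One Segment

Fix an integer $\ell\ge1$ and a distribution $Q$ over pairs (time, state) that we can reach without labels. The *window* consists of the $\ell$ steps that begin at a pair drawn from $Q$, or fewer if the episode ends first.

Let $\nu$ be a distribution on $\Pi$. A *segment rule guided by $\nu$* draws a guide $f\sim\nu$ and then acts without the expert. It stops after the first step at which its action differs from $f(s_t)$, or when the window ends. The steps it plays form the *segment*. A mixture of such rules is again guided by $\nu$. For a segment rule $\sigma$, define:

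- $m(\sigma)$, the expected number of steps in the segment with $a_t\ne a_t^*$;
- $m(\sigma,h)$, the expected number of steps in the segment with $h(s_t)\ne a_t^*$;
- $F(\sigma)$, the probability that the segment is the whole window.

**Step 1: Choose the guide.** Let the expert control $D$ independent windows. This costs at most $D\ell$ labels. In such a window, let $t_f$ be the first step with $f(s_t)\ne a_t^*$, or $\infty$ if there is none. Let $\hat A(f,h)$ be the fraction of the sampled windows with $t_f\ge t_h$.

The matrix $\hat A$ has finitely many distinct rows and columns. Since $\hat A(f,h)+\hat A(h,f)\ge1$, every distribution scores at least $1/2$ against itself. By the minimax theorem there is a $\nu$ with $\mathbb E_{f\sim\nu}\hat A(f,h)\ge1/2$ for all $h$. We fix this $\nu$.

**Lemma 3.** *With high probability, every $h\in\Pi$ and every rule $\sigma$ guided by $\nu$ satisfy*

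$$m(\sigma)+m(\sigma,h)+F(\sigma)\ge\tfrac14.$$

*Proof.* By Lemma 1(ii), for every $h$, a fresh expert window and an independent $f\sim\nu$ satisfy $t_f\ge t_h$ with probability at least $1/4$. Run $\sigma$ with guide $f$ from the same start and on the same seeds.

Suppose $t_f\ge t_h$, the rule makes no mistake, and the segment is not the whole window. Then the segment is a prefix of the expert window, and its last step has $f(s_t)\ne a_t=a_t^*$. It therefore contains step $t_f$, and hence step $t_h$, where $h$ errs. So on the event $t_f\ge t_h$, either the rule errs, or $h$ errs in the segment, or the segment is the whole window. ∎

**Step 2: Build a cover.** Run $N$ unlabeled windows, each controlled throughout by its own guide $f\sim\nu$. Let $\mathcal G\subseteq\Pi$ contain one representative for each labeling of the observed states. Then $|\mathcal G|\le N^{2d}$.

**Lemma 4.** *With high probability, for every $h\in\Pi$ there is $g\in\mathcal G$ such that $m(\sigma,g)\le m(\sigma,h)+\alpha$ for every rule $\sigma$ guided by $\nu$.*

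*Proof.* Let $g$ represent $h$. By Lemma 1(i), they disagree somewhere in a fresh guide-controlled window with probability at most $D/N$. With the same start, guide, and seeds, the states of any segment are a prefix of the states of that window. Hence $m(\sigma,g)-m(\sigma,h)\le HD/N\le\alpha$. ∎

**Step 3: Learn on the cover.** Set $n=\lceil\ell D/\alpha\rceil$ and $\eta=\sqrt{D/n}$, so that $\ell\eta^2\le\alpha$. Keep weights $W_g$ for $g\in\mathcal G$, initially 1. Write $W=\sum_gW_g$ and $w_g=W_g/W$.

At a state $s$, let $w(a)=\sum_{g:g(s)=a}w_g$, let $\bar a$ maximize $w(a)$, and put

$$u=1-w(\bar a),\qquad\Delta=\min(u,2\eta),\qquad q=\max(u,2\eta).$$

In iteration $i$, the rule $\sigma^{(i)}$ is guided by $\nu$. At each step it draws a fresh action from the distribution obtained from $w(\cdot)$ by moving mass $\Delta$ to $\bar a$. This mass is taken from the other actions in proportion to their weights.

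Choose $I$ uniformly from $\{1,\dots,\ell\}$ and run $\sigma^{(i)}$ once. If the segment has an $I$-th step, with state $s$ and expert action $a^*$, define

$$y_g=\mathbf 1[g(s)\ne a^*]-\mathbf 1[\bar a\ne a^*].$$

Ask for $a^*$ with probability $q$, without using the answer to act. If it was asked for, divide each $W_g$ by $1+\eta y_g/q$ at the end of the iteration.

Stop after $n$ labels or $\lceil n/\eta\rceil$ iterations, whichever comes first. Let $T$ be the number of iterations, and let $\sigma$ be the uniform mixture of $\sigma^{(1)},\dots,\sigma^{(T)}$.

**Lemma 5.** *With high probability, $(1-12\sqrt\alpha)\,m(\sigma)\le m(\sigma,g)+8\alpha$ for every $g\in\mathcal G$.*

*Proof.* Let $\kappa$ be the probability, given $s$ and $a^*$, that $\sigma^{(i)}$ errs at step $I$. We claim that

$$(1-8\eta)\kappa-\mathbf 1[g(s)\ne a^*]\le\langle w,y\rangle-\Delta-y_g,\qquad q\le\kappa+2\eta.\tag{1}$$

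If $\bar a=a^*$, then $\langle w,y\rangle=u$, $\kappa=u-\Delta$, and $q=\kappa+2\eta$. Both inequalities follow.

If $\bar a\ne a^*$, then $\langle w,y\rangle=-w(a^*)$ and

$$1-w(a^*)\le\kappa\le1-w(a^*)+\Delta.$$

The right side of the first inequality in (1) is therefore at least $\kappa-2\Delta-\mathbf 1[g(s)\ne a^*]$. Since $w(a^*)\le\min(1/2,w(\bar a))$, we have $\kappa\ge\max(1/2,u)$. Thus $2\Delta\le4\eta\le8\eta\kappa$, and (1) follows again.

Let $Z$ indicate that a label was asked for. If there is no $I$-th step, take $Z$, $\kappa$, $\Delta$, $y$, and the indicator in (1) to be zero. Whether a step belongs to the segment is decided before its action is drawn. Hence

$$\mathbb E_i\kappa=\frac{m(\sigma^{(i)})}\ell,\qquad\mathbb E_i\mathbf 1[g(s)\ne a^*]=\frac{m(\sigma^{(i)},g)}\ell.$$

Let $V$ and $V_g$ be the sums of these two quantities over $i\le T$.

Write primes for updated weights. We have $|\eta y_g/q|\le1/2$, $\sum_gw_gy_g^2\le u$, and $2\eta u/q=\Delta$. Using $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, we get

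$$\mathbb E_i\frac{W'}W\le1-\eta\,\mathbb E_i[\langle w,y\rangle-\Delta],\qquad\mathbb E_i\frac{W_g}{W_g'}=1+\eta\,\mathbb E_iy_g,\qquad\mathbb E_ie^Z\le1+2\mathbb E_iZ.$$

Apply Lemma 2 with $x=D/4$ to these $|\mathcal G|+2$ sequences. For large $C_0$, all the conclusions hold together with high probability, and $\ln|\mathcal G|\le D/2$. Since $W_g\le W$ at the end, the first two families give

$$\eta\sum_{i\le T}\mathbb E_i[\langle w,y\rangle-\Delta-y_g]\le\ln|\mathcal G|+D/2\le D.$$

By (1),

$$(1-8\eta)V\le V_g+D/\eta=V_g+\eta n.\tag{2}$$

The third sequence and (1) show that the number of labels is at most $2(V+2\eta T)+D$. If we stopped at $n$ labels, then $n\le4(V+2\eta T)$, because $D\le n/2$. If we stopped at $\lceil n/\eta\rceil$ iterations, this inequality is immediate. Substituting it into (2) gives

$$(1-12\eta)V\le V_g+8\eta^2T.$$

Multiply by $\ell/T$ and use $\eta^2\le\ell\eta^2\le\alpha$. ∎

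### B.2 Joining the Segments

**Algorithm 1.** For stages $j=1,2,\dots$:

1. Let $p_j$ be the probability that running $\sigma_1,\dots,\sigma_{j-1}$ in succession leaves the episode unfinished. Let $\hat p_j$ be its frequency in $ND$ unlabeled episodes.
2. If $\hat p_j\le1/N$, output the policy that runs $\sigma_1,\dots,\sigma_{j-1}$ and then acts arbitrarily.
3. Otherwise set $E_j=\sum_{k\le j}\hat p_k$ and $\ell_j=\lceil\lambda H\hat p_j/E_j\rceil$.
4. Learn $\sigma_j$ by Steps 1–3 of Appendix B.1. Use window length $\ell_j$, and let $Q$ be the law of the next (time, state) pair given that the episode is unfinished.

Every segment has at least one step, so the number $S$ of learned segment rules is at most $H$.

**Labels.** Since $E_1=1$ and $E_S\le H$, we have $\sum_j\hat p_j/E_j\le\ln(eH)$. Hence $\sum_j\ell_j\le2\lambda H\ln(eH)$. Stage $j$ uses at most $D\ell_j+\lceil D\ell_j/\alpha\rceil\le3D\ell_j/\alpha$ labels. By the choice of $\alpha$, the total is at most $N$.

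**Estimates.** By Chernoff's bound, $|\hat p_j-p_j|\le\frac14\max(p_j,1/N)$ with high probability. It follows that

$$p_{S+1}\le\frac2N,\qquad\text{and}\qquad p_j\ge\frac1{2N},\quad\frac{p_j}2\le\hat p_j\le2p_j\quad(j\le S).\tag{3}$$

**Episodes.** We draw from $Q$ by rerunning the earlier segments until an episode is left unfinished. We give up if a draw takes more than $ND$ attempts. Under (3) this has probability at most $e^{-D/2}$ per draw, and a stage makes $O(N^2)$ draws. The number of episodes is therefore polynomial in $N$.

By a union bound over the stages, with probability at least $1-\delta$ we never give up, (3) holds, and Lemmas 3–5 hold in every stage. We work on this event.

### B.3 Upper Bound on the Number of Segments

Fix any $h\in\Pi$ and put

$$P=\sum_{j\le S}p_j,\qquad M=\sum_{j\le S}p_j\,m(\sigma_j),\qquad M_h=\sum_{j\le S}p_j\,m(\sigma_j,h).$$

Here $P$ is the expected number of segments in an episode.

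**Lemma 6.** $P\le8(M+M_h+1)$.

*Proof.* Split $F(\sigma_j)=F_j'+F_j''$. The first part is the probability that the segment finishes the episode. The second is the probability that it lasts $\ell_j$ steps without finishing it. An episode finishes only once, so $\sum_jp_jF_j'\le1$.

Let $\Phi_j$ be the expected number of steps left after $\sigma_1,\dots,\sigma_{j-1}$. Then $p_j\le\Phi_j\le Hp_j$, and

$$\Phi_{j+1}\le\Phi_j-p_jF_j''\ell_j\le\Phi_j\exp(-F_j''\ell_j/H).$$

We have $\Phi_1=H$, $\Phi_S\ge1/(2N)$, and $F_S''\ell_S\le H$. Therefore $\sum_{j\le S}F_j''\ell_j/H\le\ln(2eHN)$.

By (3), $E_j\le2P$. The definition of $\ell_j$ then gives $p_j\le2\hat p_j\le4P\ell_j/(\lambda H)$. Hence

$$\sum_jp_jF_j''\le\frac{4P}\lambda\ln(2eHN)=\frac P8.$$

Multiplying Lemma 3 by $p_j$ and summing gives $P/4\le M+M_h+1+P/8$. ∎

### B.4 Putting Things Together

Combining Lemmas 4 and 5, multiplying by $p_j$, and summing gives

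$$(1-12\sqrt\alpha)M\le M_h+9\alpha P.$$

Since $12\sqrt\alpha\le1/2$,

$$M\le(1+24\sqrt\alpha)M_h+18\alpha P\le2M_h+18\alpha P.\tag{4}$$

Lemma 6 now gives $P\le24M_h+8+144\alpha P$. As $144\alpha\le1/4$, we get $P\le32M_h+11$. Substituting into the first inequality of (4),

$$M\le(1+48\sqrt\alpha)M_h+198\alpha.$$

This holds for all $h$ simultaneously. Also $\inf_hM_h\le H\xi(\hat\pi)$ and $HL(\hat\pi)\le M+Hp_{S+1}$. Therefore

$$L(\hat\pi)\le(1+48\sqrt\alpha)\,\xi(\hat\pi)+\frac{198\alpha}H+\frac2N,$$

which proves Theorem 1. ∎

## C PROOF OF THEOREM 2

Set $q=4KDH/N$. It suffices to prove the bound with $r=Kq$, and we may assume $r<1$. Put $\epsilon_k=qr^{k-2}$ for $k\ge2$. Let $f_k$ be the fit after round $k$.

### C.1 The First Two Rounds

Round 1 collects $\lceil D/q\rceil$ demonstrations. Round 2 runs $f_1$ for $\lceil DH/q\rceil$ episodes and labels one uniformly chosen step of each. By Lemma 1(i):

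- each of $f_1$ and $f_2$ disagrees with the expert somewhere in a fresh demonstration with probability at most $q$;
- $f_2$ disagrees with the expert on at most $q$ steps, in expectation, of an episode of $f_1$.

All later policies follow $f_1$, without labels, before the first step $\tau$ at which $f_1(s_\tau)\ne f_2(s_\tau)$. Set $\tau=\infty$ if there is no such step.

A mistake before $\tau$ is also a mistake of $f_2$. So there are at most $q$ such mistakes in expectation. If both fits agree with the expert throughout the demonstration generated by the same seeds, then $\tau=\infty$. Hence $\Pr(\tau\le H)\le2q$.

### C.2 The Remaining Rounds

For a supervised policy $\mathsf P$, let $\mathsf P[f]$ be the policy obtained by answering its questions with $f$ in place of the expert.

**Algorithm 2.** Let $\mathsf P_3$ give control to the expert from step $\tau$ on. For rounds $k=3,4,\dots$:

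1. Run $\mathsf P_k$ for $\lceil D/\epsilon_k\rceil$ episodes, fit $f_k$, and set $\pi_k=\mathsf P_k[f_k]$.
2. If $k=K$ or $\epsilon_k\le q/H$, output $\pi_k$.
3. Otherwise define $\mathsf P_{k+1}$ as follows. It runs $\pi_k$. From step $\tau$ on, it checks each proposed action with the expert independently with probability $\rho=\epsilon_k/q$. At the first disagreement that it finds, the expert takes over, starting with that step.

Every round that is run has $\epsilon_k\ge qr/H$, so it has at most $N^2$ episodes. Apply Lemma 1(i) with the queried states of an episode as the record. With high probability, $f_k$ answers all questions of a fresh episode correctly except with probability $\epsilon_k$. In that case, on the same seeds and coins,

$$\Pr(\pi_k\text{ and }\mathsf P_k\text{ produce different episodes})\le\epsilon_k.\tag{5}$$

**Lemma 7.** *In expectation, an episode of $\mathsf P_k$ has at most $(k-3)q$ mistakes from step $\tau$ on, and uses at most $(k-1)H\epsilon_{k-1}$ labels.*

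*Proof.* For $k=3$ there are no such mistakes, and the expected number of labels is at most $2qH=2H\epsilon_2$.

Assume the claim for $k$. Let $Y$ be the number of mistakes of $\pi_k$ from step $\tau$ on. Run $\mathsf P_{k+1}$ on the same seeds and coins. Let $X$ count its wrong proposals from step $\tau$ up to and including the takeover. Then $X$ is the minimum of $Y$ and an independent geometric variable of mean $1/\rho$. By (5) and the induction hypothesis,

$$\mathbb EX\le\mathbb E\min(Y,1/\rho)\le(k-3)q+\epsilon_k/\rho=(k-2)q.$$

This bounds the mistakes of $\mathsf P_{k+1}$.

Each wrong proposal is checked with probability $\rho$, so a takeover has probability $\rho\,\mathbb EX$. The checks cost at most $2q\rho H$ labels in expectation, and the takeover at most $(k-2)q\rho H$. The sum is $kH\epsilon_k$. ∎

### C.3 Putting Things Together

Rounds 1 and 2 each use at most $2DH/q=N/(2K)$ labels. By Lemma 7, round $k\ge3$ uses at most $(2D/\epsilon_k)KH\epsilon_{k-1}=N/(2K)$ labels in expectation.

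An episode uses at most $H$ labels. By Chernoff's bound, a round therefore exceeds $N/K$ labels with probability at most $e^{-N/(6KH)}\le e^{-2D/3}$. The learner gives up before exceeding that number.

All the events used hold together with probability at least $1-\delta$. By (5), Lemma 7, and the bound on mistakes before $\tau$, the output satisfies

$$L(\pi_k)\le\epsilon_k+\frac{(k-2)q}H.$$

Either $\epsilon_k\le q/H$, or $k=K$ and $\epsilon_k\le r^{K-1}$. In both cases $L(\pi_k)\le r/H+r^{K-1}$. ∎

## D PROOF OF THEOREM 3

### D.1 The Policy Class

A policy $\pi_\theta$ is given by $d$ strings $\theta^1,\dots,\theta^d$ of a common format. Each episode selects a *copy* $i\in\{1,\dots,d\}$ uniformly. Each of its states displays $i$ and a string $w$, and $\pi_\theta$ plays 1 exactly when $w$ is a prefix of $\theta^i$. Unused steps display the empty string, whose label is always 1.

These are linear threshold policies. Number the full strings lexicographically. Those extending $w$ form an interval $[a,b]$, and the string with number $x$ lies in it exactly when $(x-a+\frac12)(b+\frac12-x)>0$. This expression is linear in $(1,x,x^2)$, so three features per copy suffice.

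We draw the strings independently and uniformly, and bound the average loss. The dynamics never depend on $\theta$. Let $n=\lfloor4N/d\rfloor$. In every run,

$$\text{at most }d/4\text{ copies receive more than }n\text{ labels.}\tag{6}$$

### D.2 A Search That Tolerates Mistakes

A *search of size $m$ from a string $w$* takes $4m$ steps. The MDP keeps a binary string $u$, initially empty, and makes $2m$ moves of two steps each. Write $[u]$ for $u$ truncated to its first $m$ bits.

A move displays the concatenations $w[u0]$ and $w[u1]$, in this order. If the first action is 1, then $u$ becomes $u0$. Otherwise, if the second action is 1, it becomes $u1$. If both are 0, the last bit of $u$ is deleted, if there is one. The result $\hat z$ is the final $[u]$, padded with zeros to length $m$.

**Lemma 8.** *Suppose $wz$ is a prefix of $\theta^i$, with $z\in\{0,1\}^m$. If $\hat z\ne z$, then more than $m/2$ actions in the search differ from those of $\pi_\theta$.*

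*Proof.* Call $u$ good if $[u]$ is a prefix of $z$. Let $g(u)$ be the length of the longest good prefix of $u$, and let $\psi(u)=2g(u)-|u|\le g(u)$.

A move with two correct actions extends a good string to a good string, or shortens a string that is not good. In both cases $\psi$ increases by 1. Any move decreases $\psi$ by at most 1. With at most $m/2$ faulty moves, the final value of $\psi$ is at least $m$. Then $g(u)\ge m$, so $\hat z=z$. ∎

### D.3 Parts (a) and (c)

Let $m=\lfloor H/4\rfloor\ge\max(4,H/5)$ and $\theta^i\in\{0,1\}^m$. With probability $p$, an episode runs one search from the empty string. Otherwise all its steps are unused.

During the search the expert plays $\pi_\theta(s)$ with probability $\frac12+\gamma$, and the other action otherwise. Elsewhere it plays $\pi_\theta(s)$. The bias is at most $p$ under every policy.

Each label carries at most $4\gamma^2$ bits of information about $\theta$, because the binary entropy of $x$ is at least $4x(1-x)$. The strings are independent, so

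$$\sum_iI(\theta^i;\text{data})\le4\gamma^2N.$$

Suppose $4\gamma^2N\le dm/4$. By Fano's inequality, a search run by $\hat\pi$ on a uniform copy returns $\theta^i$ with probability at most $(m/4+1)/m\le1/2$. Each disagreement with $\pi_\theta$ raises the probability of a mistake by at least $2\gamma$. Lemma 8 gives

$$\mathbb E[L(\hat\pi)-\xi(\hat\pi)]\ge\frac{2\gamma}H\cdot\frac p2\cdot\frac m2\ge\frac{\gamma p}{10}.$$

For (a), take $p=1$ and $\gamma=1/2$, which is allowed when $N\le dH/20$. For (c), take $p=\xi$ and $\gamma=\sqrt{dm/(16N)}$. ∎

### D.4 Parts (b) and (e)

In these parts each $\theta^i$ is a single symbol. If the alphabet has size $R$, the first $n$ queries on copy $i$ find $\theta^i$ with probability at most $n/R$.

For (b), take $R=4n$. An episode displays one uniform symbol for all $H$ steps. By (6), with probability at least $1/2$ a uniform copy receives at most $n$ labels, all zero. Its symbol is then uniform on the unqueried symbols, of which there are at least two. At each step, any policy errs on at least one of these symbols in expectation. Hence $\mathbb EL(\hat\pi)\ge1/(2R)\ge d/(32N)$.

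For (e), let $H'=\lfloor H/2\rfloor$ and $B=\lceil4(n+1)/H'\rceil$. The alphabet is $\{1,\dots,B\}\times\{1,\dots,H'\}$. An episod draws $b$ uniformly and displays $(b,1),\dots,(b,H')$ in order. As soon as action 1 is played on one of these symbols, the display freezes for the rest of the episode.

Count the symbol of the output policy as one more query. By (6), on a uniform copy it is correct with probability at most $1/4+(n+1)/(BH')\le1/2$. A wrong symbol $(b,k)$ causes at least $H/2$ mistakes whenever $b$ is drawn. Hence $\mathbb EL(\hat\pi)\ge1/(4B)\ge cdH/N$. ∎

### D.5 Part (d)

Let $m=\lfloor H/(4K+4)\rfloor\ge\max(2,H/(16K))$ and $B=\lceil16Kn/m\rceil$. Each string has the form

$$\theta^i=z_0\,b_1\,z_1\cdots b_K\,z_K,\qquad z_k\in\{0,1\}^m,\quad b_k\in\{1,\dots,B\}.$$

An episode has levels $0,\dots,K$. Level 0 runs a search from the empty string, with result $\hat z_0$. At level $k\ge1$, the MDP draws $\hat b_k$ uniformly and runs a search from $\hat z_0\hat b_1\cdots\hat z_{k-1}\hat b_k$, with result $\hat z_k$. The expert is $\pi_\theta$.

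Fix a copy $i$. Define a *modified run* of the learner in which, during round $k$, every query on copy $i$ at level $k$ or higher is answered by 0. The modified run stops and outputs a fixed policy if an $(n+1)$-st label on copy $i$ is requested. Its output does not depend on $z_K$.

**False answers are rare.** Fix a round $k$ of the modified run. Condition on all seeds and coins, on the other strings, and on the part of $\theta^i$ before $z_{k-1}$. This determines the earlier rounds and the supervised policy of round $k$. The answers in round $k$ may depend on $z_{k-1}$ but not on $b_k$, and both are still uniform.

Call an episode of this round *successful* if it is on copy $i$, receives a label, and reaches $\hat z_{k-1}=z_{k-1}$. We bound the expected number of successful episodes.

- At most $2n/m$ episodes on copy $i$ receive $m/2$ labels or more.
- Under our conditioning, it is already determined which episodes would ask for a label on copy $i$. Only the first $n$ of them can receive one. Each is a deterministic function of its binary answers, so it can produce at most $2^{m/2}$ values of $\hat z_{k-1}$ using fewer than $m/2$ answers. The expected number that succeed in this way is at most $n2^{-m/2}\le2n/m$.

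A false answer requires a successful episode with $\hat b_k=b_k$, which has probability at most $4n/(mB)$. Over all $K$ rounds, a false answer occurs with probability at most $1/4$.

**The output fails.** Take $i$ uniform. By (6) and the bound just proved, the real and modified runs coincide with probability at least $1/2$.

Consider a test episode on copy $i$ in which $\hat b_k=b_k$ for every $k$. This event has probability $B^{-K}$, independently of $\theta$ and of training. Given this event, the modified output reaches $\hat z_K=z_K$ with probability $2^{-m}\le1/4$. So the real output has $\hat z_K\ne z_K$ with conditional probability at least $1/4$.

Lemma 8 applies at the first level where $\hat z_k\ne z_k$, and gives more than $m/2$ mistakes. Since $B\le1+1024K^2N/(dH)$,

$$\mathbb EL(\hat\pi)\ge\frac m{8H}B^{-K}\ge\Big(\frac{c\,dH}{K^2N}\Big)^K.\qquad∎$$
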